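# Finite Convergence of Epoch Learning for the Unmodified Multi-Valued Neuron with k ≥ 3

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Liang proved that error-correction learning with a real learning rate converges for a multi-valued neuron (MVN) whose sectors are centered on the outputs. They left the original MVN open. We show that centering is unnecessary for every $k\ge3$. On a finite $k$-separable set, the basic error-correction rule stops after finitely many updates if each epoch presents every sample once and the rate is a positive constant. The result extends to every rotation of the centered sectors by less than $\pi/2$, and this range is exact. From zero weights, the original MVN makes $O_k((b/\gamma^2)^{k/(k-2)})$ updates, where $\gamma$ is the margin and $b$ is the largest number of updates in an epoch. For initial weights of bounded loss the same bound holds, and its exponent of $\gamma$ is optimal. We also show that convergence can fail for arbitrary presentation orders or for rates that vary inside an epoch. The rule normalized by the weighted sum can fail even for the centered neuron.**

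***Keywords*—Complex-valued neural networks, Multi-valued neuron, Error-correction learning, Finite convergence, Mistake bound**

## I. Introduction

The discrete MVN [2], [3] assigns an input to one of $k\ge2$ classes according to the argument of a complex weighted sum. An input is a vector $X=(1,x_1,\dots,x_n)$ with $|x_l|=1$. For a weighting vector $W=(w_0,\dots,w_n)$, the weighted sum is $z=W\cdot X=w_0+\sum_l w_lx_l$. With $\varepsilon=e^{2\pi i/k}$, the original activation function is

$$P(z)=\varepsilon^j\quad\text{if}\quad \frac{2\pi j}{k}\le\arg z<\frac{2\pi(j+1)}{k}.\tag{1}$$

Each output lies on an edge of its sector. The modified MVN of [1], [5] places it on the bisector:

$$Q(z)=P(ze^{i\pi/k}).\tag{2}$$

We set $P(0)=Q(0)=1$.

Suppose that the sample $X_r$ has weighted sum $z_r$, desired output $\varepsilon^{q_r}$ and actual output $\varepsilon^{s_r}\ne\varepsilon^{q_r}$. The error-correction rule and its normalized variant are

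$$W_{r+1}=W_r+\frac{C_r}{n+1}(\varepsilon^{q_r}-\varepsilon^{s_r})\overline{X_r},\tag{3}$$

$$W_{r+1}=W_r+\frac{C_r}{(n+1)|z_r|}(\varepsilon^{q_r}-\varepsilon^{s_r})\overline{X_r},\tag{4}$$

where $C_r>0$ is the learning rate. Training is normally carried out in *epochs*, as in [1, Section II]. An epoch presents each sample exactly once and updates the weights after each error. Training stops after an epoch without errors. We allow the order to change between epochs, and call it *cyclic* if it does not.

*Definition 1.1 ([2], [3]):* Samples $X_1,\dots,X_N$ with prescribed outputs $\varepsilon^{q_1},\dots,\varepsilon^{q_N}$ are *$k$-separable* if some $W_{opt}$ satisfies $W_{opt}\cdot X_j\neq0$ and $P(W_{opt}\cdot X_j)=\varepsilon^{q_j}$ for all $j$.

Write $\langle u,a\rangle=\sum_l u_l\overline{a_l}$ and $(u,a)=\operatorname{Re}\langle u,a\rangle$, and let $\Sigma=\{z\ne0:|\arg z|<\pi/k\}$. Define unit vectors $a_j$ and the *margin* $\gamma$ by

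$$a_j=\frac{\varepsilon^{q_j}\overline{X_j}}{\sqrt{n+1}},\qquad 
\gamma=\max_{\|v\|=1}\min_j\operatorname{dist}\big(\langle v,a_j\rangle,\mathbb C\setminus\Sigma\big).\tag{5}$$

The samples are $k$-separable exactly when $\gamma>0$. In one direction, rotate $W_{opt}$ clockwise by slightly less than $\pi/k$. In the other, take $W_{opt}=e^{i\pi/k}v$.

The closest earlier result is due to Xu and Liang.

*Theorem 1.1 ([1, Theorem 4.1], rule (3)):* On a $k$-separable set, the neuron with activation $Q$ makes finitely many updates (3), provided the rates lie between two positive constants.

Xu and Liang also showed that learning with $P$ can fail when $k=2$. They recorded convergence of the original MVN with real rates as an open problem [1, Remark 3.1].

This paper answers that problem for the two discrete rules. Section II shows that (4) can fail, and that (3) needs some restriction on the order and the rates. Section III discusses earlier proofs. Section IV extends Theorem 1.1, for epoch learning with one rate per epoch, to a family of activations that contains $P$ for all $k\ge3$. It also determines the optimal margin exponent for $P$.

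## II. Examples of Nonconvergent Learning

*Theorem 2.1:* For every $k\ge2$ there is a $k$-separable set on which the original MVN, started at $W_1=0$, makes infinitely many updates (3) under each of the following schedules:

(a) cyclic order, with a suitable sequence of rates taking only two positive values;

(b) $C_r=1$, with a suitable order in which every sample recurs at bounded intervals.

*Proof:* Put $\phi=\pi/k$, $N=4k$, $\zeta=e^{i\phi/2}$ and

$$d=1-\varepsilon^{-1}=|d|e^{i(\pi/2-\phi)},\qquad \lambda=\sin(\phi/4),\qquad c=|d|\lambda/2 .$$

Since $\lambda<1/2$, we can choose $n$ and $\eta>0$ such that

$$2N\eta+\frac{16}{n+1}<c\lambda<\frac c2.\tag{6}$$

For $1\le j\le N$, give the sample $X_j=(1,\varepsilon^j,\varepsilon^j\zeta^j,\dots,\varepsilon^j\zeta^j)$ the desired output $\varepsilon^j$. The vector $(0,e^{i\phi},0,\dots,0)$ separates these samples. With $w=w_2+\dots+w_n$, we have

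$$\varepsilon^{-j}W\cdot X_j=\varepsilon^{-j}w_0+w_1+\zeta^jw.\tag{7}$$

An update of rate $C$ changes $w$ by at most $2C$. It changes each of $w_0,w_1$ by at most $2C/(n+1)$.

If $w\ne0$, choose $j$ with $\arg(\zeta^jw)\in[-3\phi/4,-\phi/4]$ and call $X_j$ the *leading* sample. Whenever (7) differs from $\zeta^jw$ by less than $\lambda|w|$, its argument lies in $(-\phi,0)$, so the output is $\varepsilon^{j-1}$. An update of rate 1 then adds $d(n-1)/(n+1)$ to $\zeta^jw$. The angle between $d$ and $\zeta^jw$ is at most $\pi/2-\phi/4$, so

$$\Big|\zeta^jw+\frac{n-1}{n+1}d\Big|\ge|w|+2c-\frac4{n+1}.\tag{8}$$

At $W=0$ we take $X_1$ as the leading sample. Its output is $\varepsilon^0$, and (8) again holds.

(a) Present the samples in the order $1,\dots,N$. At the start of each epoch select the leading sample. Give it rate 1 and give all other samples rate $\eta$. We claim that $|w|\ge cr$ after $r$ epochs. For $r=1$ this follows from (6) and (8).

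Assume the claim for some $r\ge1$. The rates in an epoch sum to at most 2, so $|w_0|+|w_1|\le16r/(n+1)$ throughout epoch $r+1$. When the leading sample is presented, (7) therefore differs from the starting value of $\zeta^jw$ by at most

$$2N\eta+\frac{16r}{n+1}<c\lambda r.$$

Its output is thus $\varepsilon^{j-1}$. By (8), the epoch increases $|w|$ by at least $2c-4/(n+1)-2N\eta>c$. This proves the claim, so the updates never end.

(b) Fix an integer $p\ge4N/c$. Alternate $p$ presentations of the current leading sample with one pass through all samples. Suppose that the first $r\ge1$ leading presentations gave outputs $\varepsilon^{j-1}$. Before the next one there have been at most $r/p$ passes and at most $2r$ presentations. Hence

$$|w_0|+|w_1|\le\frac{8r}{n+1}<c\lambda r,\qquad |w|\ge\frac{3cr}2-\frac{2Nr}p\ge cr.$$

The next leading presentation is then an error of the same kind, and induction completes the proof. ■

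*Theorem 2.2:* For every $k\ge2$ there are a $k$-separable set and an initial weight for which rule (4), with $C_r=1$ and cyclic order, never meets a zero weighted sum and never stops. This holds for both $P$ and $Q$.

*Proof:* We first construct numbers $t_r\ge2$ such that

$$t_{r+1}=3\Big(t_r-\frac1{t_r}+\frac1{t_{r+2}}\Big),\qquad r\ge1.\tag{9}$$

Given $s\in\prod_{r\ge1}[2,4^r]$, define $t_1=2$ and $t_{r+1}=3(t_r-1/t_r+1/s_{r+2})$. Induction gives $t_r\in[2,4^r]$. The map $s\mapsto t$ is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point, which satisfies (9).

Let $\mathbf 1\in\mathbb C^k$ be the all-ones vector. Put $X_1=(1,1,1)\otimes\mathbf1$ and $X_2=(1,-1,-1)\otimes\mathbf1$ in class 0. Here $n+1=3k$ and $X_1\cdot\overline{X_2}=-(n+1)/3$. For $1\le q<k$, put

$$Y_q=(1,1,1)\otimes(1,\varepsilon^q,\dots,\varepsilon^{(k-1)q})$$

in class $q$. All these vectors are linearly independent. Their weighted sums can therefore be prescribed freely, and they are $k$-separable. Give $Y_q$ the initial weighted sum $\varepsilon^qe^{i\pi/(2k)}$. It is orthogonal to $X_1$ and $X_2$, so it remains correctly classified.

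Let $m=\lfloor k/2\rfloor$, $d=1-\varepsilon^m$ and $\kappa=d/\sqrt{|d|}$. We have

$$\arg(-d)-\frac{2\pi m}k=\frac\pi2-\frac{\pi m}k\in\Big\{0,\frac\pi{2k}\Big\},$$

so $P(-\kappa)=Q(-\kappa)=\varepsilon^m\neq1$.

Suppose that the next of $X_1,X_2$ to be presented has weighted sum $-\kappa/t_r$, and that the other has weighted sum $\kappa(t_r/3-1/t_{r+1})$. We choose the initial weight so that this holds for $r=1$. Rule (4) adds $\kappa t_r$ to the first sum and $-\kappa t_r/3$ to the second. The second becomes $-\kappa/t_{r+1}$. By (9), the first becomes $\kappa(t_{r+1}/3-1/t_{r+2})$. The same situation thus recurs with $r+1$ in place of $r$ and the two samples exchanged. ■

*Remark 2.1:* Theorem 4.1 of [1] is also stated for rule (4). Its proof needs the effective rates $C_r/|z_r|$ to be bounded. In Theorem 2.2 they are unbounded, since $t_{r+1}\ge2t_r$. That part of the statement therefore needs an additional hypothesis, and we consider only rule (3) from now on.

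## III. Comment

The classical perceptron argument [7] requires $\|W_r\|^2$ to grow at most linearly. Under (3),

$$\|W_{r+1}\|^2-\|W_r\|^2=\frac{2C_r\operatorname{Re}[(\varepsilon^{q_r}-\varepsilon^{s_r})\overline{z_r}]+C_r^2|\varepsilon^{q_r}-\varepsilon^{s_r}|^2}{n+1}.\tag{10}$$

For $Q$, the real part in (10) is nonpositive, and this underlies Theorem 1.1. For $P$, take $q_r=0$ and $\arg z_r=-\theta$ with $0<\theta<\pi/k$. The real part is then

$$2|z_r|\sin(\pi/k)\sin(\pi/k-\theta)>0 .$$

Convergence for $P$ is asserted in [2], [3]. Xu and Liang identified a gap in the proof in [3]. They also observed that the repair in [4] uses complex rates that depend on the unknown $W_{opt}$. Convergence for $P$ is asserted again in [6, Section 3], but that proof takes the real part in (10) to be nonpositive. By Theorem 2.1(b), no argument that ignores the presentation order can succeed for $P$.

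Learning with $Q$ is a multiclass perceptron of the kind studied in [8], and hence a subgradient method. A recent finite convergence theorem for subgradient methods is given in [9]. With $P$, each subgradient is rotated by $\pi/k$, so those results do not apply.

We replace (10) by a comparison of the weights at different presentations of the same sample, averaged over all time lags. Such averaging is the idea behind Zames–Falb multipliers [10], which are used with exponential weights to analyze optimization algorithms in [11]. Our power-law average corresponds to the known convexity inequality for fractional derivatives (see, e.g., [12]). What we add is to match the fractional order to the rotation angle, to control the error made inside an epoch, and to construct a matching example.

## IV. A Rotated MVN

For a real angle $\phi$, define

$$P_\phi(z)=Q(ze^{-i\phi}).\tag{11}$$

Thus $P_0=Q$ and $P_{\pi/k}=P$. In the variable $u=e^{-i\phi}\sqrt{n+1}\,W$, we have $\langle u,a_j\rangle=e^{-i\phi}\varepsilon^{-q_j}W\cdot X_j$. Define the *loss* of sample $j$ and the *initial loss* by

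$$f_j(u)=\max_{0\le m<k}\big(u,(\varepsilon^m-1)a_j\big),\qquad F=\sum_{j=1}^Nf_j(u_1),\tag{12}$$

where $u_1$ corresponds to $W_1$. Then $0\le f_j(u)\le2|W\cdot X_j|$, and a correctly classified sample has zero loss. In particular, $F=0$ if $W_1=0$.

*Theorem 4.1:* Let $k\ge2$ and $|\phi|<\pi/2$, and let $X_1,\dots,X_N$ be $k$-separable with margin $\gamma$. Put

$$\beta=\frac{2|\phi|}\pi,\qquad K=\frac{13}{(1-\beta)\gamma^2\sin(\pi/k)}.$$

Train the neuron with activation $P_\phi$ by rule (3), from any initial weight.

(a) Suppose that training runs in epochs, and that all updates in epoch $t$ use the rate $C_t\in(0,C_{\max}]$. If the first $T$ epochs contain $M_1,\dots,M_T$ updates, with $1\le M_t\le b$, then

$$\sum_{t=1}^TC_tM_t\le\frac{KF}{4(1-\beta)\sin(\pi/k)}+C_{\max}(Kb)^{1/(1-\beta)}.\tag{13}$$

One may always take $b=N$.

(b) Suppose instead that update $t$ uses a misclassified sample of largest loss and a rate $C_t\in(0,C_{\max}]$. Then (13) holds for the first $T$ updates, with $M_t=b=1$.

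In either case, if $\sum_tC_t=\infty$, all samples are correctly classified after finitely many updates.

*Proof:* We prove (13) for every $\beta\in(0,1)$ with $|\phi|\le\beta\pi/2$. The case $\phi=0$ follows by letting $\beta\downarrow0$. We begin with (a).

**Step 1: the update.** Suppose that sample $j$ gives the output $\varepsilon^s$, and put $g=(\varepsilon^{s-q_j}-1)a_j$. Rule (3) becomes

$$u\leftarrow u-Ce^{-i\phi}g.\tag{14}$$

For a correct output, $g=0$. Otherwise $\delta\le\|g\|\le2$, where $\delta=2\sin(\pi/k)$.

Since $Q$ selects a nearest root of unity, $m=s-q_j \pmod k$ attains the maximum in (12). Therefore

$$(g,u-u')\ge f_j(u)-f_j(u')\quad\text{for all }u'.\tag{15}$$

Let $v$ attain the maximum in (5). For each $m\ne0$, the sector $\Sigma$ lies in the half-plane $\operatorname{Re}[(1-\varepsilon^{-m})z]\ge0$. It also contains the open disc of radius $\gamma$ about $\langle v,a_j\rangle$. Hence

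$$-(v,g)\ge\gamma\|g\|.\tag{16}$$

**Step 2: a continuous time scale.** Let $\Theta_t=C_1+\dots+C_t$, $\Theta_0=0$ and $\Theta=\Theta_T$. For $x\in(\Theta_{t-1},\Theta_t]$, let $U_j(x)$ be the value of $u$ at which sample $j$ is tested in epoch $t$, and let $g_j(x)$ be the resulting vector $g$. Set $g_j=0$ outside $(0,\Theta]$, and $U_j(x)=u_1$ for $x\le0$. Define

$$G=\sum_jg_j,\qquad \ell=\sum_j\|g_j\|,\qquad S(x)=\int_0^xG,\qquad H=\int_0^\Theta\ell^2 .$$

For $x\le\Theta$ we can write

$$U_j(x)=u_1-e^{-i\phi}S(x)+\nu_j(x),\qquad\|\nu_j(x)\|\le C_{\max}\ell(x).\tag{17}$$

Indeed, $\nu_j=0$ for $x\le0$. In epoch $t$, the vector $e^{i\phi}\nu_j(x)$ is a combination of the $g_{j'}(x)$. The coefficient is $x-\Theta_t$ if $j'$ precedes $j$ in that epoch, and $x-\Theta_{t-1}$ otherwise. Both have modulus at most $C_t$.

**Step 3: comparison at a fixed lag.** For $y>0$ and $0<\tau\le\Theta$, put

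$$\Delta(y,\tau)=\int_0^\tau\big(G(x),e^{-i\phi}[S(x)-S(x-y)]\big)\,dx .$$

The function $f_j(U_j(x))$ is nonnegative and equals $f_j(u_1)$ for $x\le0$. Consequently,

$$\int_0^\tau\big[f_j(U_j(x))-f_j(U_j(x-y))\big]dx\ge-\min(y,\tau)f_j(u_1).$$

Apply (15) with $u=U_j(x)$ and $u'=U_j(x-y)$, integrate, and sum over $j$. By (17) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Delta(y,\tau)&\le\min(y,\tau)F+C_{\max}\int_0^\tau\ell(x)[\ell(x)+\ell(x-y)]\,dx\\&\le\min(y,\Theta)F+2C_{\max}H .\end{aligned}$$

Also, $\|S(x)-S(x-y)\|\le\int_0^y\ell(x-s)\,ds$, which gives $\Delta(y,\tau)\le yH$. Together these bounds yield

$$\Delta(y,\tau)\le\min(y,\Theta)F+\min(y,2C_{\max})H.\tag{18}$$

**Step 4: averaging over the lag.** Integrate (18) against $\beta y^{-1-\beta}dy$ on $(0,\infty)$. We use

$$\int_s^\infty\beta y^{-1-\beta}dy=s^{-\beta},\qquad\int_0^\infty\min(y,A)\,\beta y^{-1-\beta}dy=\frac{A^{1-\beta}}{1-\beta}.$$

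Fubini's theorem applies because $G$ is bounded and compactly supported. It gives

$$J(\tau):=\int_0^\tau\Big(G(x),e^{-i\phi}\int_0^xs^{-\beta}G(x-s)\,ds\Big)dx\le E,\tag{19}$$

where

$$E=\frac{F\Theta^{1-\beta}+(2C_{\max})^{1-\beta}H}{1-\beta}.$$

Since $J$ is constant on $[\Theta,\infty)$, (19) holds for all $\tau>0$.

**Step 5: a lower estimate.** Let $\sigma>0$, $p=\sigma+i\omega$ and $\psi=\pi/2-|\arg p|$. The condition $|\phi|\le\beta\pi/2$ implies

$$|\phi+(1-\beta)\arg p|\le\frac\pi2-(1-\beta)\psi .$$

By concavity of the sine on $[0,\pi/2]$,

$$\begin{aligned}\operatorname{Re}[e^{-i\phi}p^{\beta-1}]&\ge|p|^{\beta-1}\sin((1-\beta)\psi)\\&\ge(1-\beta)|p|^{\beta-1}\sin\psi\ \ge\ (1-\beta)\sigma^\beta\operatorname{Re}(1/p).\end{aligned}\tag{20}$$

Let $\widehat G$ be the Laplace transform of $G$. The kernels $s^{-\beta}$ and $1$ have transforms $\Gamma(1-\beta)p^{\beta-1}$ and $1/p$, and both are integrable after multiplication by $e^{-\sigma s}$. We now use (19), Plancherel's identity, (20), and Plancherel's identity again:

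$$\begin{aligned}
E&\ge2\sigma\int_0^\infty e^{-2\sigma x}J(x)\,dx=\int_0^\infty e^{-2\sigma x}J'(x)\,dx\\
&=\frac{\Gamma(1-\beta)}{2\pi}\int_{\mathbb R}\operatorname{Re}[e^{-i\phi}p^{\beta-1}]\,\|\widehat G(p)\|^2d\omega\\
&\ge\Gamma(2-\beta)\sigma^\beta\int_0^\infty e^{-2\sigma x}(G(x),S(x))\,dx\\
&=\Gamma(2-\beta)\sigma^{1+\beta}\int_0^\infty e^{-2\sigma x}\|S(x)\|^2dx\\
&\ge\tfrac12\Gamma(2-\beta)\sigma^\beta e^{-2\sigma\Theta}\|S(\Theta)\|^2 .
\end{aligned}$$

The last line holds because $S(x)=S(\Theta)$ for $x\ge\Theta$. Take $\sigma=1/(2\Theta)$. Since $\Gamma\ge0.88$ on $[1,2]$ and $4e/0.88<13$, we obtain

$$\|S(\Theta)\|^2\le\frac{13}{1-\beta}\big(F\Theta+C_{\max}^{1-\beta}\Theta^\beta H\big).\tag{21}$$

**Step 6: counting the updates.** Let $Y=\delta^{-1}\int_0^\Theta\ell$. In epoch $t$ we have $\delta M_t\le\ell\le2b$, so

$$\Theta\le\sum_tC_tM_t\le Y,\qquad H\le2b\delta Y.$$

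By (16), $\|S(\Theta)\|\ge\gamma\delta Y$. Substituting in (21), and then applying the weighted arithmetic–geometric mean inequality, gives

$$Y\le\frac{KF}{2\delta}+KbC_{\max}^{1-\beta}Y^\beta\le\frac{KF}{2\delta}+\beta Y+(1-\beta)C_{\max}(Kb)^{1/(1-\beta)} .$$

This proves (13).

For (b), put $f=\max_jf_j$. Correctly classified samples have zero loss, so the selected sample attains this maximum. Its vector $g$ satisfies $(g,u)=f(u)$ and $(g,u')\le f(u')$ for all $u'$. Hence (15) holds for $f$. Steps 2–6 apply with this single function and one update per epoch, and $f(u_1)\le F$.

Finally, the right side of (13), with $b=N$ in case (a), does not depend on $T$. If $\sum_tC_t=\infty$, the updates must therefore end. ■

*Corollary 4.1:* For $k\ge3$, epoch learning of the original MVN by rule (3), with any constant positive rate, converges on every finite $k$-separable set from every initial weight. If $W_1=0$ and each epoch contains at most $b\le N$ updates, the total number of updates is at most

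$$\left(\frac{13\,k\,b}{(k-2)\gamma^2\sin(\pi/k)}\right)^{k/(k-2)}.\tag{22}$$

*Proof:* Take $\phi=\pi/k$, so that $\beta=2/k$. ■

*Remark 4.1:* The range $|\phi|<\pi/2$ is exact. If $\cos\phi\le0$ and there is a single sample, then (15) gives

$$f_1(u-Ce^{-i\phi}g)\ge f_1(u)-C\|g\|^2\cos\phi\ge f_1(u).$$

A positive initial loss then never disappears. The example of Xu and Liang for $k=2$ lies at the endpoint $\phi=\pi/2$.

*Remark 4.2:* By (14), Theorem 4.1 also covers the modified MVN with complex rates $C_te^{-i\phi}$. In particular, every constant rate with positive real part works in epoch learning. For $\phi=0$, Theorem 1.1 permits arbitrary orders and rates that change at every update. Theorem 2.1 shows that neither freedom carries over to $P$ without restriction.

For $C_t=1$ and bounded $F$ and $b$, Theorem 4.1 gives the original MVN the bound $O_k(\gamma^{-2k/(k-2)})$. The next theorem shows that this order is attained.

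*Theorem 4.2:* For each $k\ge3$ there is $c_k>0$ with the following property. For every $T\ge1$ and all labels $q_1,\dots,q_T$, there are an input dimension $n$, a $k$-separable set of $T$ samples with these labels, and an initial weight such that

$$\gamma\ge c_kT^{-(k-2)/(2k)},\qquad F<1,\qquad\|u_1\|=O_k\big(T^{\max(1/2,\,2/k)}\big).\tag{23}$$

When the original MVN is trained by (3) with rate 1, sample $r$ is the only misclassified sample after $r-1$ updates, for $1\le r\le T$. After $T$ updates all samples are correct. Thus every presentation order needs $T\ge(c_k/\gamma)^{2k/(k-2)}$ updates.

*Proof:* Put $\phi=\pi/k$, $\beta=2/k$ and $\delta=2\sin\phi$. Implied constants depend only on $k$. We first construct the vectors $a_t$ in a Hilbert space, and then realize them by MVN inputs.

**Step 1: the vectors.** Write $(1-z)^{-\beta}=\sum_{l\ge0}\rho_lz^l$. Then $\rho_0=1$, $\rho_l>0$ and $\sum_{l\le T}\rho_l=O(T^\beta)$. For $0<\omega<2\pi$, define

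$$D(\omega)=2\operatorname{Re}\big[-ie^{i\phi}(1-e^{i\omega})^{-\beta}\big]=2\Big(2\sin\frac\omega2\Big)^{-\beta}\sin\frac{2\pi-\omega}k>0.\tag{24}$$

Let $Z=2\sin\phi+3+1/8$. Let $\mu$ be the probability measure on $(0,2\pi)$ with density $(D(\omega)+3-2\cos\omega)/(2\pi Z)$ and an additional atom of mass $1/(8Z)$ at $\pi$.

In $L^2(\mu)$, put $h_t(\omega)=e^{it\omega}$. The function $(1-z)^{-\beta}$ belongs to the Hardy space $H^1$, so the Fourier coefficients of $D$ can be read from its power series. We get $Z\langle h_s,h_t\rangle=R(t-s)$ with $R=R_1+R_2+R_3$, where

- $R_1(0)=2\sin\phi$, and $R_1(l)=-ie^{i\phi}\rho_l=\overline{R_1(-l)}$ for $l\ge1$;
- $R_2(0)=3$, $R_2(\pm1)=-1$, and $R_2(l)=0$ otherwise;
- $R_3(l)=(-1)^l/8$.

The density of $\mu$ is at least $1/(2\pi Z)$. All eigenvalues of the Gram matrix of $h_1,\dots,h_T$ are therefore at least $1/Z$.

Set $m_t=(-1)^t$ and $a_t=e^{-im_t(\pi/2+\phi)}h_t$. Then

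$$(\varepsilon^{m_t}-1)a_t=\delta h_t,\qquad\langle u,a_t\rangle=e^{im_t\phi}\,im_t\langle u,h_t\rangle.\tag{25}$$

**Step 2: the trajectory.** Write $y_t(u)=(Z/\delta)\langle u,h_t\rangle$, and put $B_0=3+2\sum_{l=0}^T\rho_l$ and $B=kB_0$. Choose $u_*$ with

$$y_t(u_*)=-\tfrac14-im_tB,\qquad1\le t\le T.$$

By the eigenvalue bound, the constant term is produced by a vector of norm $O(\sqrt T)$. The alternating term is produced by a multiple of the indicator of $\{\pi\}$, of norm $O(B)$. Define

$$u_r=u_*-e^{-i\phi}\delta\sum_{s=0}^{r-1}h_s,\qquad1\le r\le T+1.$$

Then $\|u_1\|=O(\sqrt T+T^\beta)$, and

$$y_t(u_r)=-\tfrac14-im_tB-e^{-i\phi}\sum_{s=0}^{r-1}R(t-s).\tag{26}$$

The three parts of $R$ contribute as follows.

- The real part of $e^{-i\phi}R_1(t-s)$ is zero for $s<t$. It equals $\rho_{s-t}\sin2\phi>0$ for $s\ge t$.
- The sum of $R_2(t-s)$ in (26) is $0,-1,2,1$ when $r<t$, $r=t$, $r=t+1$, $r>t+1$, respectively.
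- The sum of $R_3(t-s)$ has modulus at most $1/8$.

Since $1/2\le\cos\phi<1$, it follows that

$$\tfrac18\le\operatorname{Re}y_t(u_t)\le\tfrac78,\qquad\operatorname{Re}y_t(u_r)\le-\tfrac18\quad(r\ne t).\tag{27}$$

Put $\xi=im_ty_t(u_r)$. By (26), $|\xi-B|\le B_0<B\sin\phi$, so $|\arg\xi|<\phi$. Moreover, $\operatorname{Im}\xi=m_t\operatorname{Re}y_t(u_r)$. By (25) and (27), $\langle u_r,a_t\rangle$ lies in $\Sigma$ when $r\ne t$, and in $\varepsilon^{m_t}\Sigma$ when $r=t$.

Thus, for $r\le T$, only sample $r$ is misclassified at $u_r$, and (14) takes $u_r$ to $u_{r+1}$. No sample is misclassified at $u_{T+1}$. Since $\delta^2\le3<Z$, the initial loss is $F=(\delta^2/Z)\operatorname{Re}y_1(u_1)<1$.

**Step 3: the margin.** Let $I=(0,1/T]$. By (24), $1/\mu(I)=O(T^{1-\beta})$. For $v'=-\mathbf1_I/\mu(I)$ and $1\le t\le T$,

$$|\langle v',h_t\rangle|\le1,\qquad\operatorname{Re}\langle v',h_t\rangle\le-\cos1<-\tfrac12 .$$

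Let $v''$ be the multiple of $\mathbf1_{\{\pi\}}$ with $\langle v'',h_t\rangle=-im_tk$, and put $v=v'+v''$. Then $\|v\|^2=O(T^{1-\beta})$.

The number $\xi=im_t\langle v,h_t\rangle$ satisfies $|\xi-k|\le1$ and $m_t\operatorname{Im}\xi<-1/2$. Since $k\sin\phi\ge2$, every $\xi'$ within distance $1/2$ of $\xi$ satisfies $-\phi<m_t\arg\xi'<0$. By (25), the disc of radius $1/2$ about $\langle v,a_t\rangle$ lies in $\Sigma$. The margin is therefore at least $1/(2\|v\|)$, which has the order required in (23).

**Step 4: realization by MVN inputs.** For each $n$ choose points $\omega_1,\dots,\omega_n$ so that their empirical measures converge weakly to $\mu$ as $n\to\infty$. Define

$$X_t=\big(1,\ \varepsilon^{q_t}\overline{a_t(\omega_1)},\dots,\varepsilon^{q_t}\overline{a_t(\omega_n)}\big).$$

All coordinates have modulus one. The Gram matrix of the associated unit vectors (5) converges to that of $a_1,\dots,a_T$, which is invertible.

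For large $n$, we can therefore find vectors in $\mathbb C^{n+1}$ whose inner products with the new samples are exactly $\langle u_1,a_t\rangle$ and $\langle v,a_t\rangle$, respectively. The least norm of such a vector depends continuously on the Gram matrix. We may thus take their norms to be at most $2\|u_1\|$ and $2\|v\|$. This gives (23).

The weighted sums along the trajectory depend continuously on the Gram matrix. Step 2 involves only finitely many inclusions in open sectors, so all of them persist for large $n$. ■

*Remark 4.3:* In the cyclic order $T,T-1,\dots,1$, each of the first $T$ epochs of this example contains exactly one update. Hence both parts of Theorem 4.1 have the optimal exponent of $\gamma$ at $\phi=\pi/k$. The number of samples and the dimension grow with $T$. We do not claim optimality for fixed $N$, or optimal dependence on $b$.

*Remark 4.4:* For the modified MVN with rate 1, the argument of [1] gives $O_k(\|u_1\|/\gamma+\gamma^{-2})$ updates. Under (23) this is $o(T)$. Centering therefore lowers the worst-case exponent from $2k/(k-2)$ to $2$. For $k=3$, it falls from $6$ to $2$.

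## V. Conclusions

For $k\ge3$, the original MVN learns every finite $k$-separable set by rule (3) with a constant positive rate, provided each epoch presents every sample once. The same holds for every rotation of the centered sectors by less than $\pi/2$. With bounded initial loss and a bounded number of updates per epoch, the worst-case number of updates of the original MVN has order $\gamma^{-2k/(k-2)}$. Arbitrary orders, or rates that vary inside an epoch, can prevent its convergence. Rule (4) can fail for both the original and the modified neuron. The continuous MVN rules, which are also part of the question raised in [1], are not treated here.

## References

[1] D. Xu and S. Liang, "Finite convergence of the learning algorithms for a modified multi-valued neuron," *Proc. IJCNN 2014*, Beijing, July 2014.

[2] I. Aizenberg, N. Aizenberg, and J. Vandewalle, *Multi-Valued and Universal Binary Neurons: Theory, Learning, Applications*. Boston, MA: Kluwer, 2000.

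[3] I. Aizenberg, *Complex-Valued Neural Networks with Multi-Valued Neurons*. Berlin: Springer, 2011.

[4] I. Aizenberg, "Adjustments to the proofs of the convergence theorems," online note, as described in [1, Section III].

[5] S. Jankowski, A. Lozowski, and J. M. Zurada, "Complex-valued multistate neural associative memory," *IEEE Trans. Neural Netw.*, vol. 7, no. 6, pp. 1491–1496, 1996.

[6] D. Alpay, K. Diki, and M. Vajiac, "A note on the complex and bicomplex valued neural networks," arXiv:2202.02354, 2022.

[7] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[8] K. Crammer and Y. Singer, "Ultraconservative online algorithms for multiclass problems," *J. Mach. Learn. Res.*, vol. 3, pp. 951–991, 2003.

[9] H. H. Bauschke and T. T. Tung, "Finite convergence of a generalized perceptron algorithm," arXiv:2604.22265, 2026.

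[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[12] M. Gomoyunov, "Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems," arXiv:1710.07003, 2017.
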